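# Minimax rates for nonparametric causal structure learning with latent and selection variables in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With latent variables, learning a causal graph can require conditioning on very many variables, even when the graph has bounded degree. Nonparametric tests then appear to need exponentially many samples. We show that they do not. Let $p$ be the number of observed variables, $\ell$ the size of the Possible-D-SEP sets, and $\lambda$ the strong faithfulness margin, measured by squared conditional distance covariance. For categorical data, bounded degree and arbitrary latent and selection variables, the partial ancestral graph can be recovered from
$$O\big(\lambda^{-1}\{\min(\ell,\lambda^{-1})\,\lambda^{-o(1)}+\log p\}\big)$$
samples. For continuous data with $\beta$-smooth mechanisms, $o(1)$ becomes $O(1/\beta)+o(1)$. We also prove a lower bound of order $\lambda^{-1}\{\min(\ell,\lambda^{-1/2})+\log p\}$. For categorical data this determines the minimax sample size, up to a factor $\lambda^{-o(1)}$, whenever $\ell\le\lambda^{-1/2}$, and for every $\ell$ when the treewidth is bounded. In contrast, exponentially many samples are necessary if the distribution is only known to be strongly faithful to an ancestral graph.

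## 1. Introduction

The FCI algorithm learns causal structure in the presence of latent and selection variables. Its output is a partial ancestral graph (PAG), which represents an equivalence class of maximal ancestral graphs (MAGs). Its conditioning sets are drawn from Possible-D-SEP sets, whose size $\ell$ is not controlled by the degree of the graph.

For Gaussian data this causes little harm. Suppose that $p$ is polynomial in the sample size $n$, that $\ell=n^{\sigma}$, and that nonzero squared partial correlations are at least $n^{-\tau}$. Colombo et al. (2012) proved that FCI is consistent when $\sigma+\tau<1$.

Chakraborty and Shojaie (2021) sought the same guarantee for general distributions. They replaced partial correlation by the conditional distance covariance (CdCov) of Wang et al. (2015), and stated consistency for all $\sigma<1$ and $\tau<1/4$. Their proof treats a kernel estimator as unbiased, and it needs a concentration bound that is uniform over conditioning sets. Theorem 3.5 below shows that no estimator satisfies such a bound. The general theory of testing is also discouraging. Conditional independence cannot be tested without regularity (Shah and Peters, 2020), and for discrete data the cost is exponential in the number of conditioning variables (Canonne et al., 2018).

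Other positive results avoid this difficulty. Claassen et al. (2013) showed that polynomially many oracle queries suffice for bounded degree, and noted that large conditioning sets may cost statistical power. Chen et al. (2021) exploit local separation in linear models. The nonparametric guarantees of Jamshidi et al. (2023) and Gao et al. (2025) exclude latent variables. Acharya et al. (2018) assume a known graph with bounded confounded components.

This paper shows that the guarantee Chakraborty and Shojaie were seeking holds for bounded degree, with a different test and a different search. For categorical data, and for sufficiently smooth continuous data, the Gaussian condition $\sigma+\tau<1$ suffices. So does $\tau<1/2$, with no bound on $\ell$. Consistency is impossible when $\tau+\min(\sigma,\tau/2)>1$.

We do not try to answer every conditional independence query. We identify a class of queries whose cost is nearly linear in the size of the conditioning set. We then show that the first false independence asserted by any candidate graph belongs to this class. The lower bound rests on a model with very large separating sets that is strongly faithful for all conditioning sets at once.

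Section 2 gives the background, Section 3 the method and results, and Section 4 the proofs. Section 5 discusses what remains open.

## 2. Background

### 2.1 Preliminaries on graphical modeling

Let $\mathcal H$ be a finite directed acyclic graph (DAG). Its vertices are a set $V$ of $p$ observed variables with values in $[0,1]$, a set $T$ of binary selection variables, and any number of latent variables with values in standard Borel spaces. The joint law factorizes according to $\mathcal H$. We observe $n$ independent draws of $X_V$ conditional on $X_T\equiv1$, an event of positive probability.

For $W\subseteq V$, let $\mathcal M_W$ be the MAG obtained by treating $V\setminus W$ as latent too, and put $\mathcal M=\mathcal M_V$. Vertices joined by $\leftrightarrow$ are *spouses*. The *anterior set* $\mathrm{ant}(U)$ consists of $U$ and all vertices with a path to $U$ whose edges are undirected or point towards $U$. We use the following facts (Richardson and Spirtes, 2002; Zhang, 2008).

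**(G1)** A set $S$ separates $a$ and $b$ in $\mathcal M_W$ if and only if $S\cup T$ separates them in the moral graph of the $\mathcal H$-ancestors of $\{a,b\}\cup S\cup T$. They are adjacent in $\mathcal M_W$ if and only if no subset of $W$ separates them.

**(G2)** In a MAG, no vertex meets both an arrowhead and an undirected edge, and no child or spouse of $b$ is anterior to $b$. A path connecting $a$ and $b$ given $S$ lies in $\mathrm{ant}(\{a,b\}\cup S)$. Nonadjacent vertices $a,b$ are separated by $\mathrm{ant}(a,b)\setminus\{a,b\}$.

**(G3)** Two MAGs with the same skeleton are Markov equivalent if every nonadjacent pair has a set that separates it in both.

Fact (G3) follows from the characterization of equivalence by unshielded triples and discriminating paths. In either configuration, the vertex concerned is a collider exactly when it lies outside a separating set of the endpoints.

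Call a path *permissive* if each inner vertex is a collider or forms a triangle with its two neighbors on the path. The Possible-D-SEP set of $a$ consists of the other vertices reached from $a$ by permissive paths. FCI computes these sets in a supergraph of the skeleton, which can only enlarge them.

### 2.2 Conditional distance covariance

Write $\rho(a,b\mid S)=\mathbb E\,\mathrm{CdCov}^2(X_a,X_b\mid X_S)$. Substituting $|x-x'|=\int(\mathbf 1\{x\le s\}-\mathbf 1\{x'\le s\})^2ds$ into the distance formula of Székely et al. (2007) gives
$$\rho(a,b\mid S)=4\int_0^1\!\!\int_0^1\mathbb E\big[\mathrm{Cov}(\mathbf 1\{X_a\le s\},\mathbf 1\{X_b\le t\}\mid X_S)^2\big]\,ds\,dt. \tag{1}$$

## 3. Methodology and Theory

Let $\ell\ge1$ and $0<\lambda\le1/16$. We impose three conditions.

**(A1)** $\mathcal M$ has degree at most $q$, a constant, and its Possible-D-SEP sets have size at most $\ell$.

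**(A2)** $\rho(a,b\mid S)=0$ if $S$ separates $a$ and $b$ in $\mathcal M$, and $\rho(a,b\mid S)\ge\lambda$ otherwise.

**(A3)** One of the following holds.

- *Categorical case.* The observed variables take values in $\{1/k,2/k,\dots,1\}$.
- *Continuous case.* Each observed vertex has at most $q$ children in $\mathcal H$, none of them latent. Consider the conditional density of each observed variable, and the success probability of each selection variable, given its parents. As functions of their observed arguments, these have $\beta$-Hölder norm at most $\kappa$, whatever the other arguments. For selection variables and their observed ancestors, they are also at least $1/\kappa$.

The dependence on latent variables is unrestricted. Constants $c,C$ depend only on $q$ and on $k$ or $(\beta,\kappa)$. Put
$$\eta=\frac{C_q}{\beta}+\frac{C}{\log\log(1/\lambda)},$$
where $C_q$ depends only on $q$, and $1/\beta=0$ in the categorical case.

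### 3.1 Learning the PAG in High Dimensions

A path $v_0,\dots,v_r$ in $\mathcal M_W$, with $r\ge0$, is a *chain* if for each $0<i<r$ no subset of $W$ containing $v_i$ separates $v_{i-1}$ and $v_{i+1}$.

**Definition.** Let $a,b\in R\subseteq W$ with $|W|\le q+2+1/\lambda$. The query $(a,b,R)$ is *admissible via* $W$ if both of the following hold.

1. $\mathcal M_W$ has degree at most $q+1$.
2. $R$ contains every chain that starts at $a$, $b$ or one of their neighbors in $\mathcal M_W$, together with all neighbors of that chain.

Every query with $|R|\le q+2$ is admissible via $W=R$.

**Theorem 3.1.** *For each $(a,b,R)$ there is a test based on the observations of $X_R$ with the following property. Under (A2) and (A3), if the query is admissible via $W$, the test decides whether $W\setminus\{a,b\}$ separates $a$ and $b$ in $\mathcal M$, with error probability at most*
$$C\exp\big(|R|\lambda^{-\eta}-cn\lambda\big).$$

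The test fits the conditional law of $(X_a,X_b)$ by least squares over a finite family, and thresholds the plug-in value of (1).

Admissibility depends on the unknown graph, so the search must ensure that only admissible queries matter. Let $\mathcal N$ be a candidate MAG. A nonadjacent pair $a,b$ is *easy* if it is separated in $\mathcal N$ by a subset of $\mathrm{ant}_{\mathcal N}(a,b)$ of size at most $q$. Otherwise it is *hard*.

For a hard pair, work in the subgraph of $\mathcal N$ induced by $\mathrm{ant}_{\mathcal N}(a,b)$. Let $R_{\mathcal N}(a,b)$ consist of the vertices on permissive paths starting at $a$, $b$ or one of their neighbors, together with all neighbors of these vertices.

**Algorithm 1.** Put $h=1+1/(4\lambda)$.

1. Test all queries with $|R|\le q+2$. Let $\mathcal G$ join the pairs that were never declared separated.
2. List the MAGs $\mathcal N$ that satisfy (A1), have skeleton inside $\mathcal G$, and have $|\mathrm{ant}_{\mathcal N}(v)|\le h$ for all $v$. Keep those whose separations by sets of size at most $q$ were all declared in Step 1.
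3. Discard $\mathcal N$ if, for some hard pair, the test of $(a,b,R_{\mathcal N}(a,b))$ declares dependence.
4. Return the PAG of a remaining graph with the fewest edges.

**Theorem 3.2.** *Under (A1)–(A3), Algorithm 1 returns the true PAG with probability at least $1-\alpha$ whenever*
$$n\ge\frac C\lambda\Big\{\min(\ell,\lambda^{-1})\,\lambda^{-\eta}+\log\frac p\alpha\Big\}.$$

The proof orders hard pairs by their anterior sets, as in the hierarchy of Claassen et al. (2013). Selecting a sparsest graph follows Raskutti and Uhler (2018).

### 3.2 Optimality

**Theorem 3.3.** *Let $q\ge8$, and let $k$ exceed an absolute constant, or let $\kappa$ exceed a constant depending on $\beta$. Suppose that $\lambda\le c$, $\ell<p$, and*
$$n\le\frac c\lambda\big\{\min(\ell,\lambda^{-1/2})+\log p\big\}.$$
*Then every estimator of the skeleton errs with probability at least $1/3$ on some model satisfying (A1)–(A3). This remains true for models of treewidth at most five without selection variables.*

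For bounded treewidth, the cutoff $\lambda^{-1/2}$ is the correct one.

**Theorem 3.4.** *Assume (A1)–(A3) in the categorical case, and let the skeleton of $\mathcal M$ have treewidth at most $w$. Then $|\mathrm{ant}(v)|\le C_w\lambda^{-1/2}$ for all $v$. With $h$ reduced accordingly, Theorem 3.2 holds with $\min(\ell,\lambda^{-1/2})$ in place of $\min(\ell,\lambda^{-1})$, and with constants depending also on $w$.*

**Corollary.** *Consider categorical data with $q$ and $k$ as in Theorem 3.3. Let $p\asymp n^r$ with $r\ge1$, $\ell\asymp n^\sigma$ with $0\le\sigma<1$, and $\lambda\asymp n^{-\tau}$ with $\tau>0$. Uniformly consistent recovery of the PAG is possible if $\tau+\min(\sigma,\tau)<1$, and impossible if $\tau+\min(\sigma,\tau/2)>1$. For any fixed treewidth bound $w\ge5$, the boundary is exactly*
$$\tau+\min(\sigma,\tau/2)=1.$$

It is essential that the data come from a DAG with latent variables. The conditional independence properties of such a model are not enough.

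**Theorem 3.5.** *Take $q,k,\lambda,\ell$ as in Theorem 3.3. Consider all categorical distributions satisfying (A1) and (A2) for some MAG, whether or not they arise from a DAG $\mathcal H$ with that MAG. Recovering the skeleton over this class with error probability below $1/3$ requires*
$$n\ge c\exp\{c\min(\ell,\lambda^{-1/2})\}.$$

## 4. Proofs of the Theoretical Results

We begin with three lemmas. The first extends the observation of Zhang and Spirtes (2003) that strong faithfulness limits the number of independent parents.

**Lemma 4.1.** *Under (A2), $|\mathrm{ant}(a)|\le1+1/(4\lambda)$.*

*Proof.* List the other vertices $v_1,v_2,\dots$ of $\mathrm{ant}(a)$ by decreasing length of a shortest anterior path to $a$. Put $S_i=\{v_1,\dots,v_i\}$. The shortest path from $v_i$ has no collider and avoids $S_{i-1}$, so $\rho(a,v_i\mid S_{i-1})\ge\lambda$.

Let $Y_i(s)=\mathbb P(X_a\le s\mid X_{S_i})$. By (1) and the Cauchy–Schwarz inequality,
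$$\rho(a,v_i\mid S_{i-1})\le\int_0^1\mathbb E\{Y_i(s)-Y_{i-1}(s)\}^2ds.$$
The martingale increments are orthogonal, so the right-hand sides sum to at most $1/4$. ∎

Densities of observed variables are taken with respect to the uniform probability measure. Put $d=2^{q+2}$. A nonnegative function of at most $d$ observed coordinates is *regular* if its supremum (categorical case) or Hölder norm (continuous case) is at most a suitable constant $K$.

The next lemma adapts the reduction to exogenous latent variables (Evans, 2016) so that it preserves smoothness and allows selection.

**Lemma 4.2.** *Assume (A3), and let $\mathcal M_W$ have degree at most $q+1$. Let $A$ be the set of ancestors of $T$ in $W$, and let $B=W\setminus A$. Cliques and neighbors below refer to $\mathcal M_W$.*

*(a) The density of $X_A$ factorizes over cliques. For $a,b\in W$, the conditional density $g_0$ of $X_{A\cap\{a,b\}}$ given the rest of $X_A$ is a regular function of the coordinates at $a$, $b$ and their neighbors.*

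*(b) There are a family $\mathcal E$ of distinct cliques in $B$, probability measures $\mu_e$ for $e\in\mathcal E$, and functions $G_v(x,u)$ for $v\in B$, with the following properties. Each $G_v$ is regular in $x$ for every $u$. It involves only the coordinates of $x$ at $v$ and its neighbors, and only the $u_e$ with $e\ni v$. For each $I\subseteq B$, the function*
$$F_I(x)=\int\prod_{v\in I}G_v(x,u)\prod_{e\in\mathcal E}\mu_e(du_e)$$
*integrates to one over $x_B$. Moreover, $F_B$ is the conditional density of $X_B$ given $X_A$.*

*(c) A path whose consecutive vertices share a member of $\mathcal E$ is a chain.*

*Proof.* Discard all vertices that are not ancestors of $W\cup T$. Call the remaining vertices outside $W\cup T$ *hidden*. By (G1), two vertices of $W$ are adjacent if they are joined by a path with hidden interior in the moral graph of their ancestors and those of $T$. Every adjacency claimed below follows from this.

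*Ancestors of $T$.* Let $A^*$ be the set of all ancestors of $T$. Split its hidden vertices into *blocks*, the connected components that they induce in the moral graph of $A^*$. The neighbors $\partial\Lambda\subseteq A$ of a block $\Lambda$ in that graph form a clique.

The hidden members of any family (a vertex with its parents) in $A^*$ lie in one block. Hence the density of $X_A$ is a product of potentials, one on each $\partial\Lambda$ and one for each family without hidden members. Given $X_A$, the blocks are independent, and the law of $\Lambda$ depends only on $x_{\partial\Lambda}$.

This proves (a) in the categorical case. In the continuous case each observed vertex lies in at most $q+1$ families. After rescaling, each potential is therefore an average of products of boundedly many regular functions that are bounded below. Only boundedly many potentials involve $a$ or $b$, so $g_0$ is regular.

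*Reaches.* Define the *reach* of a block, or of a hidden vertex outside $A^*$, as follows. It is the set of $v\in B$ to which it has a directed path whose interior is hidden and outside $A^*$. Every reach is a clique. Integrate out the blocks with empty reach, and merge blocks with equal reach.

The boundary of a merged block is adjacent to every vertex in its reach, so it has at most $q+1$ vertices. The conditional law of the block has a density $g_\Lambda$, regular in $x$, with respect to a fixed probability measure:

- In the categorical case, use the average of its conditional laws.
- In the continuous case, delete the boundedly many mechanisms that involve the boundary, and normalize the remaining measure.

*The other vertices.* In the continuous case, let $Y$ be the set of hidden vertices outside $A^*$ with a parent in $W$. These belong to $V$ and so have densities. In the categorical case, let $Y=\emptyset$.

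Write every other hidden vertex outside $A^*$ as a function of its parents and an independent noise variable, and substitute. Each $v\in B\cup Y$ then has a conditional density $g_v$ that is regular in $x_W$. In the continuous case this holds because the substituted functions do not involve $x_W$.

Let $u_e$ collect the block, the variables in $Y$, and the noise variables that have reach $e$. Let $\mu_e$ be the product of their reference measures. Assign each block and each member of $Y$ to one vertex in its reach. For $v\in B$, let $G_v$ be $g_v$ times the densities assigned to $v$.

At most $2^{q+1}$ blocks are assigned to $v$. At most $q(q+1)$ members of $Y$ are assigned to it, since each is a child of a neighbor of $v$. So $G_v$ is regular. Every hidden argument of $G_v$ reaches $v$, and every observed argument is $v$ or a neighbor of $v$.

The individual factors are conditional densities in an acyclic order, with respect to probability measures. Deleting any of them leaves total mass one. This proves (b).

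Finally, let $x,v\in e$ and $v,y\in e'$. Then $x$ and $y$ are each joined through hidden vertices to a hidden parent of $v$. If $v\in S$, these parents are equal or adjacent in the moral graph of (G1). So $S$ does not separate $x$ and $y$, which proves (c). ∎

Rosset et al. (2018) reduce latent variables one at a time by Carathéodory's theorem, at the cost of exponentially many states. We use an approximate version of their step.

**Lemma 4.3.** *Take the functions $G_v$ of Lemma 4.2 with arbitrary probability measures $\mu_e$. Let $\delta\le c$ and $L=\log(1/\delta)$. Any one measure $\mu_{e_0}$ can be replaced by a probability measure with at most $N$ atoms, where*
$$\log N\le 4dL/\beta+CL/\log L,$$
*so that for some $O\subseteq B$, every $F_I(x)$ changes by at most $\delta F_{I\setminus O}(x)$.*

*Proof.* Put $\mathcal E_0=\{e_0\}$. Recursively, let $V_i$ be the vertices not yet listed that lie in a member of $\mathcal E_{i-1}$. Let $\mathcal E_i$ be the members of $\mathcal E$ not yet listed that meet $V_i$. A vertex in $V_i$ belongs only to members of $\mathcal E_{i-1}\cup\mathcal E_i$.

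Take $t=\lfloor\log L/(4\log d)\rfloor\ge3$ and $O=V_1\cup\dots\cup V_t$, so that $|O|\le d^{2t}\le\sqrt L$. Write $u^{(i)}=(u_e)_{e\in\mathcal E_i}$.

*A low-rank bound.* For $v\in O$, let $f_v$ be any function of $(u_e)_{e\ni v}$ bounded by one. Put $\Gamma_i(u^{(i-1)},u^{(i)})=\prod_{v\in V_i}f_v$. Integrating $\prod_{v\in O}f_v$ over $u^{(1)},\dots,u^{(t-1)}$ gives
$$\big\langle\Gamma_1(u^{(0)},\cdot),\ \Gamma_2\cdots\Gamma_{t-1}\,\Gamma_t(\cdot,u^{(t)})\big\rangle. \tag{2}$$
The $t-2$ middle kernels act as operators of Hilbert–Schmidt norm at most one. By the arithmetic–geometric mean inequality, the product of the first $r$ singular values of each is at most $r^{-r/2}$. Such products are submultiplicative, by Horn's inequality. The $r$th singular value of the composition is therefore at most $r^{-(t-2)/2}$.

The two outer functions have $L^2$ norm at most one. Hence (2) is uniformly within $r^{-(t-2)/2}$ of a sum $\sum_{j<r}\phi_j(u^{(0)})\psi_j(u^{(t)})$ with bounded $\phi_j$.

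*Expansion in $x$.* In the continuous case, write each $G_v$ as the telescoping sum of its piecewise Taylor polynomials on dyadic grids. The term of level $j$ is bounded by $C2^{-j\beta}$. It is a combination of at most $C2^{jd}$ fixed bounded functions of $x$, with bounded coefficients depending on $u$.

Multiply these sums over $v\in O'\subseteq O$, and retain the terms whose levels sum to at most $J$. Summing geometric series bounds the remainder by $C^{|O|}2^{-J\beta/2}$. It also bounds the number $N_0$ of retained products, over all $O'$, by $C^{|O|}2^{2dJ}$. We can thus make the remainder at most $\delta/4$ with
$$\log N_0\le4dL/\beta+C\sqrt L.$$
In the categorical case, expand exactly in indicator functions, with $N_0\le C^{|O|}$.

*Replacement.* Apply the low-rank bound to the coefficient of each retained product. Choose $r$ so that $N_0C^{|O|}r^{-(t-2)/2}\le\delta/4$, which is possible with $\log r\le CL/\log L$.

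By Richter's (1957) form of Carathéodory's theorem, some probability measure with at most $N_0r$ atoms gives all the functions $\phi_j$ the same integrals as $\mu_{e_0}$ does. Under this replacement, the integral of $\prod_{v\in I\cap O}G_v$ over $u^{(0)},\dots,u^{(t-1)}$ changes by at most $\delta$, uniformly in $x$ and $u^{(t)}$. The factors outside $O$ are nonnegative and do not involve these variables. Multiplying by them and integrating proves the lemma. ∎

### Proof of Theorem 3.1

*Localization.* Apply Lemma 4.2 to $W$. As base measure, take the law of $X_{A\setminus\{a,b\}}$ times the uniform law on the other coordinates. The density of $X_W$ is then $g_0F_B$.

Let $D\subseteq B$ be the set of vertices connected, through overlapping members of $\mathcal E$, to $a$, $b$ or one of their neighbors. Include these vertices themselves when they lie in $B$. Then $F_B=F_DF_{B\setminus D}$, and the second factor involves neither $x_a$ nor $x_b$.

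By Lemma 4.2(c) and admissibility, $g_0F_D$ involves only $x_R$. Put $S=R\setminus\{a,b\}$. The conditional density $g$ of $(X_a,X_b)$ given $X_{W\setminus\{a,b\}}$ is proportional to $g_0F_D$, so it depends only on $X_S$. In particular,
$$\rho:=\rho(a,b\mid S)=\rho(a,b\mid W\setminus\{a,b\}).$$

*A finite family.* Let $\delta=c_0\lambda^2$ with $c_0$ small. Apply Lemma 4.3 successively to the at most $d|W|$ measures. Each step multiplies $\max_I\|F_I\|_1$ by at most $1+\delta$. This maximum therefore stays below two, and $F_B$ changes by at most $2d|W|\delta$ in $L^1$.

Next, round all atom weights down to multiples of $\delta/N$. For one measure $\mu_e$, this costs at most $\delta K^d\|F_{B\setminus e}\|_1\le2\delta K^d$.

Finally, replace $g_0$, and each $G_v(\cdot,u)$ at its at most $N^d$ values of $u$, by members of a fixed $\delta$-net of the regular functions in supremum norm. Such a net has logarithmic size at most $C\delta^{-d/\beta}\log(1/\delta)$. Expanding the product and using $\|F_I\|_1\le2$ bounds the cost by $C|W|\delta$.

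The total $L^1$ error is at most $Cc_0\lambda$. The approximation is nonnegative and factorizes in the same way as $g_0F_B$. Its conditional density $\tilde g$ is thus obtained by normalizing the approximation to $g_0F_D$; take $\tilde g$ uniform where the normalizer vanishes. Passing to conditional densities at most doubles the expected $L^1$ error, so
$$\mathbb E\|\tilde g(\cdot\mid X_S)-g(\cdot\mid X_S)\|_1\le Cc_0\lambda.$$

Let $\mathcal F$ be the family of all conditional densities of this form on $R$, over all choices of cliques, arguments, rounded weights and net elements. It does not depend on the model, and
$$\log|\mathcal F|\le C|R|N^d\delta^{-d/\beta}\log(1/\delta)\le|R|\lambda^{-\eta}.$$

*The test.* Regard
$$Y=\big(\mathbf 1\{X_a\le s,X_b\le t\},\ \mathbf 1\{X_a\le s\},\ \mathbf 1\{X_b\le t\}\big)$$
as an element of $L^2([0,1]^2;\mathbb R^3)$. Let $m_f(X_S)$ be its conditional mean under $f$. On the first half of the sample, choose $\hat f\in\mathcal F$ to minimize the average of $\|Y-m_f\|^2$.

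The excess loss $\|Y-m_f\|^2-\|Y-m_g\|^2$ is bounded by 3. Its mean is $\Delta_f=\mathbb E\|m_f-m_g\|^2$, and its variance is at most $12\Delta_f$. By Bernstein's inequality, all the empirical excess losses are within $\Delta_f/2+10^{-4}\lambda$ of their means, except with probability $2|\mathcal F|e^{-cn\lambda}$. For small $c_0$ we have $\Delta_{\tilde g}\le10^{-4}\lambda$, and hence $\Delta_{\hat f}\le7\cdot10^{-4}\lambda$.

Let $\rho_{\hat f}$ be (1) computed with $\hat f$ and the true law of $X_S$. The triangle inequality gives
$$|\rho_{\hat f}^{1/2}-\rho^{1/2}|\le2(3\Delta_{\hat f})^{1/2}\le0.1\,\lambda^{1/2}.$$
So $\rho_{\hat f}\le0.01\lambda$ under separation, and $\rho_{\hat f}\ge0.81\lambda$ otherwise.

Estimate $\rho_{\hat f}$ by averaging over the second half of the sample, and declare dependence if the estimate exceeds $\lambda/4$. The summands lie in $[0,1/4]$, so Chernoff's inequality bounds the additional error probability by $e^{-cn\lambda}$. ∎

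### Proof of Theorem 3.2

*Hard pairs.* Let $a,b$ be nonadjacent in a MAG of degree at most $q$, and put $W=\mathrm{ant}(a,b)$. If $b$ has no child or spouse in $W$, then by (G2) its parents and undirected neighbors separate it from $a$. This applies whenever $a\in\mathrm{ant}(b)$.

In a hard pair, therefore, neither vertex is anterior to the other, and so neither has a child in $W$. Each has a spouse anterior to the other, and hence has no undirected edge. Thus $a$ and $b$ are anterior to no other vertex of $W$. It follows that every other pair in $W$ has a strictly smaller anterior set.

*A good event.* Let $\mathcal G^*$ be the graph that Step 1 produces when its tests are correct. By the previous paragraph and Lemma 4.1, its degree is at most $q+qh\le C/\lambda$.

Put $m=\min(\ell,h)$. For a candidate with skeleton inside $\mathcal G^*$, the set $R_{\mathcal N}(a,b)$ has at most
$$\min\{2h,\ 2(q+1)^2(\ell+1)\}\le Cm$$
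vertices, and it is connected in $\mathcal G^*$ once the edge $ab$ is added. So the queries of Step 1, and those arising from such candidates, form a deterministic collection of size at most $Cp^{q+2}+p^2(C/\lambda)^{Cm}$.

By Theorem 3.1 and the assumed bound on $n$, all admissible queries in this collection are answered correctly with probability at least $1-\alpha$. We work on this event, on which $\mathcal G=\mathcal G^*$.

*The induction.* Let $\mathcal N$ survive Step 2. Call a pair that is nonadjacent in $\mathcal N$ *confirmed* if some subset of its $\mathcal N$-anterior set separates it in both $\mathcal N$ and $\mathcal M$. Easy pairs are confirmed by Step 2.

Let $a,b$ be a hard pair and $W=\mathrm{ant}_{\mathcal N}(a,b)$. Suppose that all other nonadjacent pairs in $W$ are confirmed. We claim that $(a,b,R_{\mathcal N}(a,b))$ is admissible via $W$.

The confirming sets lie in $W$. By (G1), every edge of $\mathcal M_W$, except possibly $ab$, is an adjacency of $\mathcal N$. This gives the degree bound.

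Now consider a vertex on a chain that starts at $a$, $b$ or one of their neighbors. Truncate the chain at this vertex, and restart it at its last vertex within $\mathcal N$-distance one of $\{a,b\}$. The result is a path in $\mathcal N$ whose later vertices avoid $a$ and $b$.

If $v_{i-1}$ and $v_{i+1}$ on this path are nonadjacent in $\mathcal N$, they have a confirming set. By the definition of a chain, that set omits $v_i$. Since it also separates them in $\mathcal N$, the vertex $v_i$ is a collider in $\mathcal N$. The path is therefore permissive, so it and its neighbors lie in $R_{\mathcal N}(a,b)$. This proves the claim.

The test for this pair consequently declares separation exactly when $W\setminus\{a,b\}$ separates it in $\mathcal M$. In that case the pair is confirmed, by (G2). Induction on $|W|$ shows that every nonadjacent pair of a graph surviving Step 3 is confirmed.

The graph $\mathcal M$ itself is listed, by Lemma 4.1, and it survives, by the claim. Every survivor contains the skeleton of $\mathcal M$. A survivor with the fewest edges thus has the same skeleton, and is equivalent to $\mathcal M$ by (G3). ∎

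### Proof of Theorem 3.3

We first construct the graph. Let $\mathcal B_m$ have vertices $(i,r)$, with *time* $1\le i\le m$ and *rail* $r\in\{0,1\}$. The vertex $v=(i,r)$ has parents $(i-1,1-r)$, $(i-2,0)$ and $(i-2,1)$, and a bidirected edge to $s(v)=(i-1,r)$, whenever these exist.

Two vertices are adjacent exactly when their times differ by one or two. So the degree is at most eight and the treewidth is at most five. The proper ancestors of $v$ are all earlier vertices except $s(v)$.

A set $S$ separates $x$ and $y$ in the following two situations.

**(S1)** $y$ is at least three steps later than $x$, all parents of $y$ lie in $S$, and $S$ contains neither $s(y)$ nor a descendant of $s(y)$.

**(S2)** $x$ and $y$ have the same time, and $S$ is the set of all earlier vertices.

In (S1), no child or spouse of $y$ is an ancestor of $\{x,y\}\cup S$, so (G2) applies. In (S2), a connecting path would have to be bidirected throughout, and such a path cannot change rail. Hence $\mathcal B_m$ is a MAG. It is the MAG of the DAG that has one latent variable on each bidirected edge.

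**Lemma 4.4.** *This DAG generates a distribution, on an alphabet whose size is an absolute constant, with the following property. For each triple $(x,y,S)$ outside (S1) and (S2), there are functions $\phi(X_x,X_S)$ and $\psi(X_y,X_S)$ with values $\pm1$ such that*
$$\mathbb E\big[\mathrm{Cov}(\phi,\psi\mid X_S)^2\big]\ge c/m^2.$$

*Proof.* Bits are added modulo two. A vertex *shows* a bit if the bit is part of its observed value. Fix a small absolute constant $\gamma$. The construction has five parts.

1. *Short links.* For each edge, a fresh uniform bit is shown at its two endpoints only. For two vertices of equal time and each vertex one or two steps earlier, a fresh bit is shown at these three only.

2. *Secrets.* On rail $r$, take independent uniform bits $L_0,\dots,L_m$, with $L_{i-1}$ and $L_i$ available to $(i,r)$. The vertex $v=(i,r)$ shows $c_v=L_{i-1}+L_i$. The secret $\xi_r=L_0$ is independent of all the $c_v$. The vertex also shows the running sum $\sum_{j\le i-2}c_{(j,r)}$. Adding $L_{i-1}$ to this sum, it can privately compute
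$$D_v=\xi_r+c_{s(v)},$$
where $c_{s(v)}=0$ at time one.

3. *Noisy copies.* For each edge $u\to v$, the vertex $u$ adds to $D_u$ an independent noise bit whose sign $(-1)^{\text{noise}}$ has mean $\varepsilon=(\gamma/m)^{1/2}$. Only $u$ and $v$ show the result.

4. *Triggers.* For each nonempty set of its children, a vertex tosses a coin with success probability $\gamma/m$. A success *triggers* those children. A triggered vertex $x$ shows $D_x$. Its child $x^+$ one step later, if there is one, shows the *report*
$$D_x+D_{x^+}=\xi_0+\xi_1+c_{s(x)}+c_{s(x^+)}.$$

5. *Memory.* Call the bits $c_v$, the coins and the reports *public*. Each vertex shows its own public bits and those of its ancestors from the preceding five times. It also shows the *record* $(c_{s(x)},c_{s(x^+)},\text{report})$ of each of the first three triggered vertices $x$ that are at least three steps earlier, breaking ties by rail.

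Each vertex can compute these items from its parents, its latent variables and its own randomness, and it shows boundedly many bits.

For each nonempty set of vertices of time at most two, add an independent copy of the whole construction in which that set is always triggered. Below, triggering such a set means working in the corresponding copy, and needs no coin.

Adjacent pairs are handled by short links. For any other triple, we choose some coins that are visible in $X_S$. We then describe one bit computed from $(X_x,X_S)$ and one computed from $(X_y,X_S)$. Apart from noise, these two bits agree whenever exactly the chosen coins succeed.

*Case 1: $y$ is at least three steps later than $x$.* We first let $y$ obtain one secret $\xi_r$.

- If a parent $u$ of $y$ lies outside $S$, then $y$ removes the mask $c_{s(u)}$ from its noisy copy of $D_u$.
- Otherwise, trigger $y$ by the coin of a parent. Since (S1) fails, $S$ contains $s(y)$ or a descendant of it. That vertex shows $c_{s(y)}$, directly or in a record, so the mask can be removed from $D_y$.

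We then treat $x$.

- If $x$ has time at least three and no parent in $S$, it obtains a noisy copy of the same $\xi_r$ from a parent on rail $r$.
- Otherwise, trigger $x$, using a parent in $S$ when its time is at least three. Then $x$ shows $D_x$, and $y$ converts $\xi_r$ into $D_x$ using the record of $x$.

*Case 2: $x$ and $y$ have the same time.* If a vertex one or two steps earlier lies outside $S$, use its short link. Otherwise trigger both $x$ and $y$, by one coin of a common parent when their time is at least three. The masks $c_{s(x)}$ and $c_{s(y)}$ are in $X_S$, so it suffices for one endpoint to learn $\xi_0+\xi_1$. Since (S2) fails, there are two possibilities.

- Some earlier vertex lies outside $S$. Trigger a latest such vertex $z$. Any coin needed is shown by $z^+\in S$, and $y$ has the record of $z$.
- Some later vertex lies in $S$. It shows the report of $x$ or of $y$, say of $x$. Since $s(x^+)=y$, the remaining mask is known to $y$.

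*The covariance.* In every case we have used $j$ coins and $j'$ noisy copies, with $j+j'\le2$. Let $E$ be the event that the chosen coins succeed. It is determined by $X_S$ and has probability $(\gamma/m)^j$. Let $\Omega\subseteq E$ be the event that no other coin in this copy succeeds. Then $\mathbb P(\Omega^c\mid E)\le14\gamma$.

Let $\phi,\psi$ be the signs of the two computed bits, and let $\phi_0,\psi_0$ be the same signs with the noise removed. The noisy copies that we used are shown only outside $S$. Therefore
$$\mathrm{Cov}(\phi,\psi\mid X_S)=\varepsilon^{j'}\mathrm{Cov}(\phi_0,\psi_0\mid X_S).$$
On $\Omega$, both $\phi_0$ and $\psi_0$ equal $Z$, the sign of $\xi_r$ or of $D_x$.

On $\Omega$ no vertex of $S$ is triggered. Given the $c_v$, the coins and $\xi_0+\xi_1$, the sign $Z$ is uniform, and $X_S$ depends on it only through at most $6m$ noisy copies. These carry mutual information at most $6m\varepsilon^2=6\gamma$. By the inequalities of Jensen and Pinsker,
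$$\mathbb E\big[\mathbb E(Z\mid X_S)^2\mid E\big]\le26\gamma.$$
Hence $\mathbb E[\mathrm{Cov}(\phi_0,\psi_0\mid X_S)\mid E]\ge1-O(\gamma)\ge1/2$. Jensen's inequality now gives
$$\mathbb E\big[\mathrm{Cov}(\phi,\psi\mid X_S)^2\big]\ge\tfrac14(\gamma/m)^{j+j'}\ge\tfrac14(\gamma/m)^2.\qquad∎$$

We return to the theorem. A bounded function on $k$ points is a constant plus a bounded combination of threshold indicators. So (1) implies
$$\rho(x,y\mid S)\ge c\,\mathbb E\big[\mathrm{Cov}(\phi,\psi\mid X_S)^2\big]. \tag{3}$$
Choose $m\asymp\min(\ell,\lambda^{-1/2})$ with $2m\le\ell$, small enough that Lemma 4.4 and (3) give margin $\lambda$. We may assume $m\ge3$, since otherwise the $\log p$ bound below suffices. Add isolated vertices to reach $p$ variables.

Put $a=(m,0)$ and $b=(m,1)$, and let $\mathcal B_m'$ be $\mathcal B_m$ with the extra edge $a\leftrightarrow b$. Among (S1) and (S2), only one separation involves both $a$ and $b$, namely that of $a$ from $b$ given the rest. Since $a$ and $b$ have no children, the new edge destroys only this separation. Thus $\mathcal B_m'$ is also a MAG satisfying (A1).

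Now append an independent component. Each vertex $(i,1)$ with $i<m$ shows a uniform bit $z_i$. Each vertex $(i,0)$ with $i<m$ shows
$$c_i'=L'_{i-1}+L'_i+\theta_iz_{i-1}.$$
Here $L_0'=0$, the other $L_i'$ are uniform latent bits, the last term is absent for $i=1$, and $\theta=(\theta_2,\dots,\theta_{m-1})\in\{0,1\}^{m-2}$. The shown bits are independent and uniform for every $\theta$.

Under $Q_0$, the vertices $a$ and $b$ show fresh uniform bits $\zeta_a$ and $\zeta_b$. Under $Q_\theta'$, the bit $\zeta_b$ is a uniform latent bit on $a\leftrightarrow b$, and
$$\zeta_a=\zeta_b+L'_{m-1}+\text{noise},$$
where the sign of the noise has mean $\omega=C\lambda^{1/2}\le1$.

The other vertices determine $L'_{m-1}$, so by (3), $\rho(a,b\mid\text{rest})\ge\lambda$ under $Q_\theta'$. Hence $Q_0$ satisfies (A2) for $\mathcal B_m$, and every $Q_\theta'$ satisfies it for $\mathcal B_m'$.

The likelihood ratio is $dQ_\theta'/dQ_0=1+\omega\chi_\theta$, where
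$$\chi_\theta=(-1)^{\zeta_a+\zeta_b+\sum_ic_i'+\sum_i\theta_iz_{i-1}}.$$
These functions are centered and orthonormal under $Q_0$. For uniformly random $\theta$, it follows that
$$\chi^2\big(\mathbb E_\theta (Q_\theta')^{\otimes n}\,\big\|\,Q_0^{\otimes n}\big)=2^{-(m-2)}\{(1+\omega^2)^n-1\}.$$
If $n\le cm/\lambda$, this is at most $4/9$. The total variation distance is then at most $1/3$, and every estimator errs with probability at least $1/3$ under one of these laws.

For the term $\log p$, compare independent uniform bits with the alternatives in which one of $\lfloor p/2\rfloor$ disjoint pairs has correlation $\omega$. The same calculation gives $\{(1+\omega^2)^n-1\}/\lfloor p/2\rfloor$, which is at most $4/9$ when $n\le c\lambda^{-1}\log p$.

For the continuous case, replace each label $j\in\{0,\dots,k-1\}$ by $(j+U)/k$. The variables $U$ are independent, with a fixed infinitely differentiable density supported in $[1/4,3/4]$. Extend the mechanisms across the gaps by a smooth partition of unity. Then (A3) holds, and (3) holds by using thresholds in the gaps. The added noise carries no information, so the same bounds follow. ∎

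### Proof of Theorem 3.4

Let $W=\mathrm{ant}(a)$. By (G1) and (G2), the skeleton of $\mathcal M_W$ is the one induced by $\mathcal M$. A graph of treewidth $w$ has a balanced separator of size at most $w+1$. Adding $a$ to it gives a partition $W=W_1\cup Z\cup W_2$ with $a\in Z$, $|Z|\le w+2$, $|W_i|\ge|W|/3-w-2$, and no edge between $W_1$ and $W_2$.

In Lemma 4.2, delete the factors $G_v$ with $v\in Z$. This leaves a probability density under which $X_{W_1}$ and $X_{W_2}$ are independent given $X_Z$. The true density is at most $K^{|Z|}$ times this one. Conditional mutual information is the least divergence to a conditionally independent law, so
$$I(X_{W_1};X_{W_2}\mid X_Z)\le|Z|\log K.$$
Let $S_0=\{a\}$ if $a$ has a parent, and $S_0=\emptyset$ otherwise. Since $X_Z$ has entropy at most $|Z|\log k$,
$$I(X_{W_1};X_{W_2}\mid X_{S_0})\le|Z|\log(Kk). \tag{4}$$

Choose a spanning tree of $W$ made of anterior paths to $a$. Removing $Z$ leaves at most $q|Z|$ subtrees. Unless $|W|$ is bounded by a constant, there are therefore subtrees $P_i\subseteq W_i$ with $|P_i|\ge c_w|W|$. Order each $P_i$ by decreasing tree distance from the other.

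For $x\in P_1$ and $y\in P_2$, let $S_{xy}$ consist of $S_0$ and the predecessors of $x$ and $y$ in these orders. The tree path from $x$ to $y$ avoids those predecessors. If it has a collider, then that collider is an ancestor of $a$ and $S_0=\{a\}$. If $a\in S_0$ lies on the path, it is a collider. So the path is connecting given $S_{xy}$.

By (A2), (1) and Pinsker's inequality, $I(X_x;X_y\mid X_{S_{xy}})\ge\lambda/2$. The chain rule and (4) give
$$\tfrac12\lambda|P_1||P_2|\le I(X_{P_1};X_{P_2}\mid X_{S_0})\le|Z|\log(Kk).$$
Hence $|W|\le C_w\lambda^{-1/2}$. The proof of Theorem 3.2 applies with $h$ replaced by the smaller of the two bounds. ∎

### Proof of Theorem 3.5

Keep $m$ and the distribution of Lemma 4.4. As the independent component, take uniform bits $z=(z_1,\dots,z_{m-1})$ on rail one, and bits $\zeta_a,\zeta_b$ that are uniform subject to $\zeta_a+\zeta_b=f(z)$. Here $f$ is an arbitrary Boolean function.

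If either $a$ or $b$ is omitted, these bits are independent. No separation of $\mathcal B_m'$ involves both vertices. Moreover, $\rho(a,b\mid\text{rest})\ge c$ by (3). So (A2) holds for $\mathcal B_m'$, for every $f$.

Choose $f$ uniformly at random. Unless two observations have the same value of $z$, the sample has the law it would have with independent $\zeta_a$ and $\zeta_b$. That law satisfies (A2) for $\mathcal B_m$. A repeated value has probability at most $n^22^{-m}$, which is at most $1/3$ when $n\le2^{m/2}/2$. ∎

## 5. Discussion

For bounded degree, large conditioning sets cost about as much in a categorical or sufficiently smooth causal model as the Gaussian theory of FCI allows. The cost is nearly linear in their size, and the number of variables enters only through the additive term $\lambda^{-1}\log p$. Theorem 3.5 shows why a general-purpose conditional independence test cannot deliver this: the test must use the constraints that the latent variables impose beyond conditional independence.

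Several questions remain open. When the treewidth is unbounded and $\ell$ is unrestricted, our bounds place the critical value of $\tau$ between $1/2$ and $2/3$. For continuous data, we have not determined the best dependence of the exponent on $\beta$.

The results also have limits. Compared with Chakraborty and Shojaie (2021), we assume bounded degree, condition (A3), and strong faithfulness for conditioning sets of every size. Algorithm 1 needs the constants in (A1)–(A3) and searches exhaustively, and the constants in our bounds are large. It establishes what is statistically possible, and we make no claim about its practical performance.
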